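# A TOPOLOGICAL OPTIMALITY CONDITION AND THE LIMIT POINTS OF PENALTY METHODS THAT NO CONTINUOUS REFORMULATION CAN REMOVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** What the augmented Lagrangian method guarantees about its limit points depends on how the constraints are written. We determine the best first-order guarantee that can be obtained by rewriting them, without assuming a constraint qualification. We require the feasible set to be a neighborhood retract, which holds for all polynomial or analytic constraints. We allow every smooth reformulation whose additional variables can be chosen continuously on the feasible set. Call a feasible point *topologically stationary* if the weak slope of the objective on the feasible set vanishes there. We prove that such a point is PAKKT in every allowed reformulation, and is a limit of the augmented Lagrangian method for suitable vanishing tolerances. Our main result is a nonconstructive converse: there is a reformulation by one $C^\infty$ inequality, independent of the objective, whose AKKT points project exactly onto the topologically stationary points. This identifies the weakest constraint qualification under which some allowed reformulation yields only KKT points. It lies strictly between PAKKT-regularity and Abadie's condition. For complementarity constraints, the best guarantee under MPCC-LICQ is C-stationarity, while under MPCC–quasi-normality alone not even weak stationarity can be guaranteed.

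**Key words.** augmented Lagrangian methods, sequential optimality conditions, constraint qualifications, weak slope, complementarity constraints

**AMS subject classifications.** 90C46, 90C30, 58E05, 65K05

## 1. Introduction.

We study the problem

$$\text{(P)}\qquad \min_x f(x)\quad\text{subject to}\quad x\in X=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le 0\},$$

where $f$, $h$, and $g$ are continuously differentiable and $X\neq\emptyset$.

The safeguarded augmented Lagrangian method [1, Algorithm 1] works with

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left(\Big\|h(x)+\frac\lambda\rho\Big\|^2+\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|^2\right).$$

Iteration $k$ accepts any point $x^k$ such that

$$\|\nabla_xL_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)\|\le\varepsilon_k, \tag{1}$$

where $\varepsilon_k\to0$. The estimates $\bar\lambda^k$ and $\bar\mu^k\ge0$ lie in fixed boxes, which we assume contain zero. The penalty parameter is kept if $k=1$, or if

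$$\max\{\|h(x^k)\|,\ \|\max\{g(x^k),-\bar\mu^k/\rho_k\}\|\}$$

is at most $\tau\in[0,1)$ times its previous value. Otherwise it is multiplied by $\gamma>1$.

Feasible limit points are usually described by sequential optimality conditions. A point $x^*\in X$ is *approximate KKT* (AKKT) [2] if there are $x^k\to x^*$, $\lambda^k$, and $\mu^k\ge0$ with

$$\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\to0,\qquad \min\{-g(x^k),\mu^k\}\to0 .$$

The *positive AKKT* (PAKKT) condition of Andreani, Fazzio, Schuverdt, and Secchin [1] adds a sign requirement: every multiplier of the order of $\|(1,\lambda^k,\mu^k)\|$ has the same strict sign as its constraint. They showed that feasible limit points of the method are PAKKT. These points are therefore KKT under a constraint qualification (CQ) called PAKKT-regularity, which is weaker than both quasi-normality and cone continuity [5]. Later work found the weakest CQ for this method [3] and treated the error bound condition [4, 17].

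These results concern given functions $h$ and $g$. They leave open whether a bad limit point is caused by the description of $X$ or by $X$ itself. The main example of [1] is

$$\min_x\ (x_1-1)^2+(x_2-1)^2\quad\text{subject to}\quad x_1,x_2\ge0,\quad x_1x_2\le0. \tag{2}$$

Every feasible point is AKKT. The PAKKT points are the two solutions and the origin, which is a local maximizer. Could better constraints, or a better penalty function, remove the origin too? We answer this question for the following class of reformulations.

DEFINITION 1.1. *A* continuous reformulation *of* (P) *is a problem*

$$\min_{x,w} f(x)\quad\text{subject to}\quad\tilde h(x,w)=0,\quad\tilde g(x,w)\le0,$$

*with $C^1$ constraints on $\mathbb R^n\times\mathbb R^q$, $q\ge0$, whose feasible set projects onto $X$ and contains the graph of a continuous map $s:X\to\mathbb R^q$.*

This class includes all $C^1$ descriptions of $X$ in the original variables, as well as the use of slack or squared slack variables.

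We say that $X$ is a *neighborhood retract* if some continuous map $R$ from a neighborhood of $X$ to $X$ fixes every point of $X$. Every closed, locally contractible subset of $\mathbb R^n$ has this property [11, section IV.8]. In particular, $X$ has it when $h$ and $g$ are polynomial or real analytic.

The answer involves the weak slope $|df|$ of $f$ on $X$, recalled in Definition 2.1.

THEOREM 1.2. *Let $X$ be a neighborhood retract. There is a continuous reformulation* (P\*), *with one $C^\infty$ inequality constraint that depends only on $X$ and with $2n+1$ additional variables, such that the following are equivalent for every $C^1$ function $f$ and every $x^*\in X$.*

1. $|df|(x^*)=0$.
2. *In every continuous reformulation, $(x^*,s(x^*))$ is a PAKKT point and is the limit of some run of the augmented Lagrangian method.*
3. *Some AKKT point of* (P\*) *projects to $x^*$.*

Thus no continuous reformulation removes a point of zero weak slope, and one reformulation removes all other points, for all objectives at once. The origin in (2) cannot be removed.

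Two restrictions should be kept in mind. First, item 2 concerns what the test (1) accepts for some tolerances $\varepsilon_k\to0$. A particular inner solver, especially one that uses negative curvature, may still avoid the point. Second, (P\*) is built from global information about $X$. It shows that the guarantee is attainable, but it is not a practical modeling device.

The weak slope is due to Degiovanni and Marzocchi [10] and, independently, to Katriel [19] and Ioffe and Schwartzman [13]. The implication from item 1 to item 2 is in the spirit of the stability theory for critical values [9]. It has homological counterparts in Fu's normal cycle [12] and Vichery's homological subdifferential [23]. The topological role of C-stationarity was discovered by Jongen, Rückmann, and Shikhman [16]. The main new ingredient here is the construction of (P\*), which makes the characterization exact. We know of no earlier result of this kind.

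Section 2 introduces topological stationarity and shows that penalization preserves it. Section 3 relates it to sequential conditions, CQs, and complementarity constraints. Section 4 constructs (P\*) and completes the proof of Theorem 1.2. Section 5 lists open questions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $B(x,\delta)$ is a closed ball, and $\mathbb S$ is the unit sphere of $\mathbb R^n$.
- For $x\ne y$, $u(x,y)=(x-y)/\|x-y\|$. The distance to the empty set is $+\infty$.
- $K(x)$ is the convex cone generated by the vectors $\pm\nabla h_i(x)$ and the gradients of the active inequalities. A point $x\in X$ is KKT if and only if $-\nabla f(x)\in K(x)$.
- $N_X(x)$ is the limiting normal cone [22].

## 2. The topological stationarity condition.

DEFINITION 2.1 (see [10]). *The* weak slope *$|df|(x)$ of $f$ on $X$ at $x\in X$ is the supremum of the numbers $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $D:(X\cap B(x,\delta))\times[0,\delta]\to X$ such that*

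$$\|D(y,t)-y\|\le t,\qquad f(D(y,t))\le f(y)-\sigma t. \tag{3}$$

We call $x$ *topologically stationary* if $|df|(x)=0$. Local minimizers clearly have this property. At any point without it, one can choose feasible descent steps that depend continuously on the starting point.

With $\ell_v(y)=-v^Ty$, we define

$$N_{\rm top}(x)=\{v\in\mathbb R^n\mid |d\ell_v|(x)=0\}.$$

This set depends only on $X$.

LEMMA 2.2. *Let $x\in X$.*

1. *The point $x$ is topologically stationary if and only if $-\nabla f(x)\in N_{\rm top}(x)$. Moreover, $|df|(x)\le\operatorname{dist}(-\nabla f(x),N_{\rm top}(x))$.*
2. *$N_{\rm top}(x)$ is a cone, and the graph of $N_{\rm top}$ is closed.*
3. *$K(x)\subset N_X(x)\subset N_{\rm top}(x)$. The last inclusion is an equality if $X$ is convex.*

*Proof.* If $f_1-f_2$ is $L$-Lipschitz near $x$, then (3) shows that their weak slopes at $x$ differ by at most $L$. Hence $|df|(x)=|d\ell_{-\nabla f(x)}|(x)$, and $|d\ell_v|(x)$ is $1$-Lipschitz in $v$. This gives item 1.

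The function $|d\ell_v|(x)$ is positively homogeneous in $v$. It is lower semicontinuous in $x$, because a map $D$ that serves for $x$ also serves for nearby points. This gives item 2.

If $v$ is a regular normal at $x$, then (3) for $\ell_v$ yields $\sigma t\le v^T(D(x,t)-x)\le o(t)$. Thus $v\in N_{\rm top}(x)$. Elements of $K(x)$ are regular normals, so the inclusions in item 3 follow from item 2.

Finally, let $X$ be convex and $v\notin N_X(x)$. Choose $z\in X$ with $v^T(z-x)>0$. The map $D(y,t)=y+t(z-y)/(\|z-x\|+1)$ shows that $v\notin N_{\rm top}(x)$. ∎

The next test is useful in examples.

LEMMA 2.3. *Let $X$ be a closed cone and $v\notin N_{\rm top}(0)$. Then $X_v=\{d\in X\mid v^Td>0\}$ is nonempty and contractible.*

*Proof.* Take $D$, $\delta$, and $\sigma>0$ satisfying (3) for $\ell_v$. First rescale each $d\in X_v$ continuously to have norm $\delta$. Next follow $D(d,t)$ from $t=0$ to $t=\delta$. Finally follow $D(ad,\delta)$ from $a=1$ to $a=0$. These homotopies stay in $X_v$ and end at the single point $D(0,\delta)\in X_v$. ∎

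We now consider a class of penalty functions much larger than the quadratic one. We write $\xi=(x,w)$ and regard $f$ as a function of $\xi$ when convenient.

DEFINITION 2.4. *A* penalty sequence *for $X$ consists of $C^1$ functions $P_k:\mathbb R^n\times\mathbb R^q\to\mathbb R_+$ and a continuous map $s:X\to\mathbb R^q$ such that*

1. *$P_k(x,s(x))\to0$ uniformly on bounded subsets of $X$;*
2. *$P_k\to\infty$ uniformly on compact subsets of $(\mathbb R^n\setminus X)\times\mathbb R^q$.*

THEOREM 2.5. *Let $x^*\in X$. Suppose that there are a neighborhood $U$ of $x^*$ and a continuous map $R:U\to X$ that fixes every point of $X\cap U$. For every penalty sequence there are points $\xi^k\to\xi^*=(x^*,s(x^*))$ such that*

$$P_k(\xi^k)\to0,\qquad\limsup_k\|\nabla(f+P_k)(\xi^k)\|\le|df|(x^*).$$

*Proof.* Put $F_k=f+P_k$. Fix $\sigma>|df|(x^*)$ and $\delta>0$, and let

$$S_k=\{\xi\in B(\xi^*,\delta)\mid P_k(\xi)\le\delta\}.$$

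By a diagonal argument, it suffices to show that, for all large $k$, some point of $S_k$ satisfies $\|\nabla F_k\|\le\sigma$. Suppose instead that $\|\nabla F_k\|>\sigma$ on $S_k$ for infinitely many $k$, and consider only these indices.

Since $S_k$ is compact, mollifying $-\nabla F_k/\max\{\sigma,\|\nabla F_k\|\}$ gives a smooth vector field $V_k$ with $\|V_k\|\le1$ everywhere and $\nabla F_k^TV_k\le-\sigma$ on $S_k$.

Let $L$ be a Lipschitz constant of $f$ on $B(x^*,2\delta)$. Choose $\delta'>0$ such that $L\delta'\le\delta/2$, $B(x^*,2\delta')\subset U$, and

$$\|(y,s(y))-\xi^*\|+\delta'\le\delta\qquad\text{for all }y\in Y:=X\cap B(x^*,\delta').$$

The numbers $a_k=\max_{y\in Y}P_k(y,s(y))$ tend to zero. Take $k$ so large that $a_k<\delta/2$.

Let $\xi(t)=(x(t),w(t))$, $0\le t\le\delta'$, be the trajectory of $V_k$ starting at $(y,s(y))$, with $y\in Y$. It stays in $B(\xi^*,\delta)$. As long as it stays in $S_k$,

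$$F_k(\xi(t))\le f(y)+a_k-\sigma t,$$

and so $P_k(\xi(t))\le a_k+Lt<\delta$. Hence it never leaves $S_k$.

By Definition 2.4, $\operatorname{dist}(x(t),X)\to0$ as $k\to\infty$, uniformly in $y$ and $t$. By compactness, $\|R(x(t))-x(t)\|\to0$ uniformly as well. Thus $D_k(y,t)=R(x(t))$ defines continuous maps $Y\times[0,\delta']\to X$ with $D_k(y,0)=y$ and

$$\|D_k(y,t)-y\|\le t+e_k,\qquad f(D_k(y,t))\le f(y)-\sigma t+e_k, \tag{4}$$

where $e_k\to0$.

We join these maps so that the error becomes proportional to $t$. Fix $\varepsilon\in(0,\min\{1,\sigma\})$, put $t_j=2^{-j}\delta'/4$ for $j\ge0$, and choose $k_j$ with $e_{k_j}\le\varepsilon t_j/4$. For $y\in X\cap B(x^*,\delta'/4)$ and $t\in[t_{j+1},t_j]$, define

$$D(y,t)=D_{k_{j+1}}\big(D_{k_j}(y,at),(1-a)t\big),\qquad a=\frac{t-t_{j+1}}{t_j-t_{j+1}}.$$

The inner point lies in $Y$, and the formulas agree at common endpoints. Set $D(y,0)=y$. By (4),

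$$\|D(y,t)-y\|\le(1+\varepsilon)t,\qquad f(D(y,t))\le f(y)-(\sigma-\varepsilon)t.$$

In particular, $D$ is also continuous at $t=0$. Rescaling time gives $|df|(x^*)\ge(\sigma-\varepsilon)/(1+\varepsilon)$. For small $\varepsilon$, this contradicts the choice of $\sigma$. ∎

## 3. Relations.

### 3.1. Relations with sequential optimality conditions.

COROLLARY 3.1. *Under the hypothesis of Theorem 2.5, let $x^*$ be topologically stationary. In every continuous reformulation, $\xi^*=(x^*,s(x^*))$ is a PAKKT point. It is also the limit of a run of the augmented Lagrangian method, with zero multiplier estimates and suitable $\rho_1$ and $\varepsilon_k\to0$.*

*Proof.* The functions $P_j=(\gamma^j/2)(\|\tilde h\|^2+\|\tilde g_+\|^2)$ form a penalty sequence. Theorem 2.5 gives $\hat\xi^j\to\xi^*$ with $\nabla(f+P_j)(\hat\xi^j)\to0$. The multipliers $\gamma^j\tilde h(\hat\xi^j)$ and $\gamma^j\tilde g(\hat\xi^j)_+$ verify the AKKT condition. Each nonzero multiplier has the sign of its constraint, so $\xi^*$ is PAKKT.

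If $\nabla f(x^*)=0$, the constant sequence $\xi^*$ is a run of the method. Otherwise $\hat\xi^j$ is infeasible for all $j\ge j_0$, since $\nabla P_j$ vanishes at feasible points. Start with $\rho_1=\gamma^{j_0}$, and return $\hat\xi^j$ whenever $\rho_k=\gamma^j$. Two consecutive equal infeasible iterates force an increase of the penalty parameter. Thus $\rho_k\to\infty$, the iterates converge to $\xi^*$, and the left-hand side of (1) tends to zero. ∎

Theorem 2.5 also applies to relaxation methods. Let sets $X_k\supset X$ be defined by $C^1$ constraints, and suppose that sequences $x^k\in X_k$ accumulate only in $X$. Multiply the squared infeasibility measure of $X_k$ by a large constant, so that the resulting function $P_k$ exceeds $k$ at all points of $B(0,k)$ whose distance from $X_k$ is at least $1/k$. This is a penalty sequence. Hence every topologically stationary point is a limit of approximate KKT points of the relaxed problems. Kanzow and Schwartz [18] showed that inexact solves weaken the guarantees of several particular relaxations.

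The continuous map $s$ cannot be omitted from Definition 1.1.

*Example 1.* Let $X=\{x\in\mathbb R^2\mid x_1x_2=0\}$ and $f(x)=-x_1-x_2$. The origin is topologically stationary by Lemma 2.3. The constraints

$$w(1-w)=0,\qquad wx_1+(1-w)x_2=0$$

describe $X$ with a binary variable, and their gradients are linearly independent at all feasible points. Neither feasible point over the origin is KKT, so neither is AKKT.

### 3.2. Relations with known CQs.

DEFINITION 3.2. *The constraints of* (P) *are* topologically regular *at $x^*\in X$ if $N_{\rm top}(x^*)=K(x^*)$.*

THEOREM 3.3. *Topological regularity implies Abadie's CQ. Under the hypothesis of Theorem 2.5, it is implied by every condition on the constraints that ensures, for all objectives, that $x^*$ is KKT whenever it is a limit of the augmented Lagrangian method.*

*Proof.* Topological regularity gives $N_X(x^*)\subset K(x^*)$. Hence the linearized cone $K(x^*)^\circ$ is contained in $N_X(x^*)^\circ$, which is contained in the tangent cone [22, Theorems 6.26 and 6.28]. This is Abadie's CQ.

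For the second statement, let $v\in N_{\rm top}(x^*)$. Apply Corollary 3.1 to (P) with objective $\ell_v$. The assumed condition gives $v\in K(x^*)$. The reverse inclusion is in Lemma 2.2. ∎

The second statement covers PAKKT-regularity, and thus quasi-normality and cone continuity. It also covers the CQs used in [3, 4].

*Example 2 (topological regularity does not imply PAKKT-regularity).* The constraints

$$x_1^2x_2\le0,\qquad x_2-x_1^2\le0$$

describe the half-plane $x_2\le0$. By Lemma 2.2, $N_{\rm top}(0)=\{0\}\times\mathbb R_+=K(0)$. For $f(x)=-x_1$, the origin is not KKT. It is PAKKT, with $x^k=(1/k^2,1/k)$ and $\mu^k=(k^3/2,0)$. The error bound condition fails too, as the points $(t,t^2)$ show.

*Example 3 (Abadie's CQ does not imply topological regularity).* Consider $x_1^4-x_2^2\le0$. At the origin, the tangent and linearized cones both equal $\mathbb R^2$, and $K(0)=\{0\}$.

Suppose that (3) holds near the origin for $f(x)=-x_1$ and some $\sigma>0$. For small $a>0$, take the connected feasible set

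$$\Gamma_a=\{(x_1,\pm x_1^2)\mid0\le x_1\le a\}.$$

For small $t\in(0,a^2)$, the set $D(\Gamma_a,t)$ is connected and lies in $X\cap\{x_1>0\}$, where $x_2$ never vanishes. But the images of $(a,\pm a^2)$ have second coordinates of opposite signs. This contradiction shows that $(1,0)\in N_{\rm top}(0)$.

### 3.3. Relations with stationarity concepts for MPCCs.

A mathematical program with complementarity constraints (MPCC) has constraints

$$h(x)=0,\quad g(x)\le0,\quad G(x)\ge0,\quad H(x)\ge0,\quad G_i(x)H_i(x)\le0\ \text{ for all }i.$$

MPCC-LICQ holds at a feasible point $x^*$ if the gradients of all $h_i$ and of the active $g_i$, $G_i$, and $H_i$ are linearly independent. The point is *weakly stationary* if $-\nabla f(x^*)$ is a combination of these gradients with nonnegative coefficients for $g$. It is *C-stationary* if, in addition, the coefficients of $\nabla G_i(x^*)$ and $\nabla H_i(x^*)$ have a nonnegative product whenever $G_i(x^*)=H_i(x^*)=0$.

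The following is a weak-slope version of the critical point theory of [16].

THEOREM 3.4. *Under MPCC-LICQ, $x^*$ is topologically stationary if and only if it is C-stationary. Moreover, the hypothesis of Theorem 2.5 holds at $x^*$.*

*Proof.* Complete the functions occurring in MPCC-LICQ to local $C^1$ coordinates centered at $x^*$. In these coordinates, $X$ coincides locally with a cone

$$Y=\Gamma^r\times\mathbb R_-^{r'}\times\{0\}\times\mathbb R^{r''},\qquad\Gamma=\{(t_+,(-t)_+)\mid t\in\mathbb R\}.$$

This cone is semialgebraic, which gives the required local retraction. Vanishing of the weak slope is preserved by bi-Lipschitz changes of coordinates, so it suffices to compute $N_{\rm top}(0)$ for $Y$.

Let $C$ be the set of vectors $v$ that vanish on $\mathbb R^{r''}$, have nonnegative components on $\mathbb R_-^{r'}$, and have components $(a_i,b_i)$ with $a_ib_i\ge0$ on the factors $\Gamma$. We must show that $N_{\rm top}(0)=C$.

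If $v\notin C$, then one factor provides a map (3) for $\ell_v$ with $\sigma>0$. We either translate a free coordinate, move into a half-line, or translate the parameter $t$ of a factor $\Gamma$ with $a_ib_i<0$.

Now let $v\in C$ with $a_ib_i>0$ for all $i$, and let $e$ be the number of pairs with $a_i,b_i>0$. All other factors contribute nonpositively to $v^Td$ for $d\in Y$. Setting their coordinates to zero retracts $Y_v$ onto $\Gamma^e\setminus\{0\}$, which is homeomorphic to $\mathbb R^e\setminus\{0\}$. Thus $Y_v$ is empty or not contractible, and Lemma 2.3 gives $v\in N_{\rm top}(0)$. Such vectors are dense in $C$, and $N_{\rm top}(0)$ is closed. ∎

Under MPCC-LICQ, feasible limit points of the augmented Lagrangian method are C-stationary [14]. By Corollary 3.1, no continuous reformulation improves this guarantee. This applies to the origin in (2), which is C-stationary. The stronger results in [6], [15], and [7] use second-order information, projections onto nonconvex sets, and combinatorial steps, respectively.

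*Example 4.* Let $G(x)=x_1^2+x_2$, $H(x)=x_1^2-x_2$, and $f(x)=-x_1$. The feasible set is $\{|x_2|=x_1^2\}$. MPCC–quasi-normality [1, Definition 4.3] holds at the origin. Indeed, a violating pair of multipliers would be equal and positive, and would require nearby points with $G<0$ and $H<0$. This is impossible because $G+H\ge0$.

The origin is not weakly stationary, but the argument of Example 3 shows that it is topologically stationary. Hence lower level strict complementarity cannot be dropped from [1, Theorem 4.5], even if one asks only for weak stationarity and may choose any continuous reformulation.

## 4. Global convergence of the augmented Lagrangian method on an optimal reformulation.

Throughout this section, $X$ is a neighborhood retract with retraction $R$. By Lemma 2.2, the set

$$\Sigma=\{(x,u)\in X\times\mathbb S\mid u\in N_{\rm top}(x)\}$$

is closed. We seek a constraint whose gradient, near the feasible set, either points mainly along the additional variables or has a direction close to $\Sigma$.

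The construction uses two points $y$ and $z$ that take turns witnessing that $x$ is close to $X$. A periodic variable $\theta$ records whose turn it is. If the direction from the current witness to $x$ is far from $\Sigma$, a better witness is available, and we arrange that increasing $\theta$ decreases the constraint. This use of a circle is reminiscent of Mather's mapping torus trick [21].

The first lemma provides the better witness. Its proof composes local deformations, as in [8].

LEMMA 4.1. *Let $C\subset X\times\mathbb S$ be compact and disjoint from $\Sigma$. There are $\kappa\in(0,1)$ and a continuous map*

$$T_0:\{(x,y)\in\mathbb R^n\times X\mid\|x-y\|\le1\}\to X$$

*such that $\|x-T_0(x,y)\|\le\|x-y\|$, and*

$$\|x-T_0(x,y)\|^2\le(1-\kappa)\|x-y\|^2\quad\text{if }x\ne y\text{ and }(y,u(x,y))\in C.$$

*Proof.* If $C$ is empty, take $T_0(x,y)=y$. Otherwise, note that a map satisfying (3) for $\ell_u$ with a positive constant also serves for nearby directions, with half the constant. By compactness there are $\delta,\sigma\in(0,1)$, local deformations $D_1,\dots,D_r$, and continuous functions $\varphi_i:X\times\mathbb S\to[0,1]$ with compact support, such that $\max_i\varphi_i=1$ on $C$ and

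$$\|D_i(y,t)-y\|\le t,\qquad u^T(D_i(y,t)-y)\ge\sigma t$$

for $t\in[0,\delta]$ and $(y,u)$ in a neighborhood of $\operatorname{supp}\varphi_i$.

Let $0<\alpha<\min\{\delta,\sigma,1/r\}$. Writing $u=u(x,y)$, put

$$T_i(x,y)=D_i\big(y,\alpha\varphi_i(y,u)\|x-y\|\big)$$

if $x\ne y$ and $(y,u)\in\operatorname{supp}\varphi_i$. Put $T_i(x,y)=y$ otherwise. This map is continuous and moves $y$ by at most $\alpha\|x-y\|$. For $x\ne y$, expanding the square gives

$$\|x-T_i(x,y)\|^2\le(1-2\sigma\alpha\varphi_i+\alpha^2\varphi_i^2)\|x-y\|^2\le(1-\sigma\alpha\varphi_i)\|x-y\|^2.$$

Set $y_0=y$, $y_i=T_i(x,y_{i-1})$, and $T_0(x,y)=y_r$. Then $\|y_i-y\|\le r\alpha\|x-y\|$. If $x\ne y$, it follows that $y_i\ne x$ and $\|u(x,y_i)-u(x,y)\|\le2r\alpha$. By uniform continuity, we can choose $\alpha$ so small that

$$\varphi_i(y,u(x,y))=1\quad\Longrightarrow\quad\varphi_i(y_{i-1},u(x,y_{i-1}))\ge1/2.$$

The result follows with $\kappa=\sigma\alpha/2$. ∎

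From now on, the additional variables are $w=(w_1,w_2)\in\mathbb R^n\times\mathbb R^n$ and $\theta\in\mathbb R$. For $\xi=(x,w,\theta)$, put

$$\Delta(\xi)=\operatorname{dist}(x,X)+\|w\|.$$

The next lemma carries out the construction at one scale.

LEMMA 4.2. *For every $\varepsilon\in(0,1/4)$ there are $\delta\in(0,\varepsilon)$ and a $C^\infty$ function $\chi:\mathbb R^{3n+1}\to[0,1]$, each of whose derivatives is bounded, such that*

1. *$\chi(\xi)=0$ if $\Delta(\xi)\le\delta$;*
2. *$\chi(\xi)=1$ if $\|x\|\le1/\varepsilon$ and $\Delta(\xi)\ge5\varepsilon$;*
3. *if $\|x\|<1/\varepsilon$ and $v=\nabla_x\chi(\xi)$ satisfies $\|v\|>\varepsilon\|\nabla_{(w,\theta)}\chi(\xi)\|$, then $(x,v)$ belongs to the open set*

$$\mathcal O=\{(x,v)\mid v\ne0,\ \operatorname{dist}((x,v/\|v\|),\Sigma)<5\varepsilon\}.$$

*Proof.* Let $\Omega=B(0,1/\varepsilon+1)$ and $\Omega'=B(0,1/\varepsilon+2)$.

*Step 1: two measures of distance.* Apply Lemma 4.1 to

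$$C=\{(y,u)\in(X\cap\Omega')\times\mathbb S\mid\operatorname{dist}((y,u),\Sigma)\ge\varepsilon\},$$

obtaining $T_0$ and $\kappa$. Choose a smooth $\omega:\mathbb R^n\times\mathbb S\to[-1,1]$ that equals $1$ at distance at most $\varepsilon$ from $\Sigma$ and equals $-1$ at distance at least $2\varepsilon$.

For $0<\beta<\min\{\kappa,1/2\}$ and $t\in[0,1]$, define

$$Q_t(x,y)=\frac{\|x-y\|^2}{\varepsilon^2}\big(1+t\beta\,\omega(y,u(x,y))\big),\qquad Q_t(x,x)=0.$$

These functions are $C^1$, and $Q_t\ge Q_0/2$. For $x\ne y$ and $y\in\Omega'$,

$$\nabla_xQ_t(x,y)=\frac{2\|x-y\|}{\varepsilon^2}\big(u(x,y)+O(\beta)\big),$$

uniformly in $x$, $y$, and $t$. Fix $\beta$ so small that this gradient is nonzero and its normalization is within $\varepsilon$ of $u(x,y)$.

We claim that

$$x\in\Omega,\quad y\in X,\quad Q_1(x,y)\le1\quad\Longrightarrow\quad Q_0(x,T_0(x,y))<1. \tag{5}$$

Here $\|x-y\|\le\sqrt2\,\varepsilon<1/2$, so $T_0(x,y)$ is defined and $y\in\Omega'$. The case $x=y$ is trivial. If $(y,u(x,y))\in C$, then $Q_0(x,T_0(x,y))\le(1-\kappa)/(1-\beta)<1$. Otherwise $\omega(y,u(x,y))=1$, and $Q_0(x,T_0(x,y))\le1/(1+\beta)<1$.

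*Step 2: exchanging the witnesses.* By (5) and compactness, there is $\eta\in(0,\varepsilon)$ such that $\hat T(x,y)=T_0(x,R(y))$ is defined and satisfies $Q_0(x,\hat T(x,y))<1$ on the compact set

$$\mathcal K=\{(x,y)\mid x\in\Omega,\ \operatorname{dist}(y,X)\le\eta,\ Q_1(x,y)\le1\}.$$

Choose $c>0$ and $\nu\in(0,\eta/4)$ such that

$$(x,y)\in\mathcal K,\quad\|z-\hat T(x,y)\|\le2\nu\quad\Longrightarrow\quad Q_0(x,z)\le1-2c.$$

Choose a smooth $T:\mathbb R^{2n}\to\mathbb R^n$ with $\|T-\hat T\|\le\nu/2$ on $\mathcal K$. Choose also a smooth $E:\mathbb R^n\to[0,5]$ that vanishes at distance at most $\eta/2$ from $X$ and equals $5$ at distance at least $\eta$. For $0<m\le\nu^{-2}$, put

$$\begin{aligned}
F_0(x,y,z)&=Q_0(x,y)+E(y)+m\|z-T(x,y)\|^2,\\
F_1(x,y,z)&=Q_1(x,y)+\tfrac12E(y)+\nu^{-2}\|z-T(x,y)\|^2.
\end{aligned}$$

Extend this family to all integers by $F_{i+2}(x,y,z)=F_i(x,z,y)$.

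Suppose that $x\in\Omega$ and $F_1(x,y,z)\le1$. Then $(x,y)\in\mathcal K$, and $z$ is within $3\nu/2$ of $\hat T(x,y)\in X$. Hence $E(z)=0$ and $Q_0(x,z)\le1-2c$. These triples form a compact set, so we can fix $m$ such that $m\|y-T(x,z)\|^2\le c$ on it. Then $F_2<1$ there. By symmetry, for $x\in\Omega$ and every odd $i$,

$$F_i(x,y,z)\le1\quad\Longrightarrow\quad F_{i+1}(x,y,z)<1. \tag{6}$$

*Step 3: the periodic function.* For integers $i$ and $t\in[0,1]$, define

$$\Psi(x,y,z,i+t)=(1-t)F_i(x,y,z)+tF_{i+1}(x,y,z).$$

This function is locally Lipschitz and has period $4$ in $\theta$.

If $x\in X\cap\Omega$, then $(x,x)\in\mathcal K$ and $\hat T(x,x)=x$. Therefore

$$\Psi(x,x,x,\theta)\le1/4. \tag{7}$$

If $\Psi\le2$, then some $F_i\le2$. After exchanging $y$ and $z$ if necessary, this gives $\|x-y\|\le2\varepsilon$, $E(y)\le4$, and $m\|z-T(x,y)\|^2\le2$. Thus

$$\Psi\le2\quad\Longrightarrow\quad\operatorname{dist}(x,X)\le3\varepsilon, \tag{8}$$

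and $(y,z)$ remains bounded on this sublevel set when $x$ does.

The partial gradient $\nabla_{(x,y,z)}\Psi$ is continuous. Let $\partial\Psi$ be the set of vectors $(\nabla_{(x,y,z)}\Psi,a)$ with $a$ between the left and right derivatives in $\theta$. We claim that

$$x\in\Omega,\quad\Psi=1,\quad(v,0,0,0)\in\partial\Psi\quad\Longrightarrow\quad(x,v)\in\mathcal O. \tag{9}$$

By symmetry we may assume that $\theta\in[0,2)$. If $\theta\in(1,2)$, the hypotheses force $F_1=F_2=1$, contrary to (6). Hence $\theta\in[0,1]$.

The vanishing of $\nabla_z\Psi$ now gives $z=T(x,y)$. Consequently,

$$v=\nabla_xQ_\theta(x,y),\qquad Q_\theta(x,y)+(1-\theta/2)E(y)=1. \tag{10}$$

We next show that $F_1-F_0\ge0$ at this point.

- If $0<\theta<1$, then $F_1-F_0$ is the derivative in $\theta$, so it vanishes.
- If $\theta=0$, then $F_0=1$, and (6) gives $F_{-1}>1$. The left derivative is negative, so the right derivative $F_1-F_0$ is nonnegative.
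- If $\theta=1$, then $F_1=1$, and (6) gives $F_2<1$. The right derivative is negative, so the left derivative $F_1-F_0$ is nonnegative.

Since $z=T(x,y)$, this inequality reads

$$Q_1(x,y)-Q_0(x,y)\ge E(y)/2.$$

If $x=y$, it gives $E(y)=0$, contrary to (10). Thus $x\ne y$ and $\omega(y,u(x,y))\ge0$, so $(y,u(x,y))$ is at distance less than $2\varepsilon$ from $\Sigma$. Also $\|x-y\|\le2\varepsilon$. By Step 1, $v\ne0$ and $v/\|v\|$ is within $\varepsilon$ of $u(x,y)$. This proves (9).

*Step 4: smoothing.* Substitute $y=x+w_1$ and $z=x+w_2$, and keep the name $\Psi$. Property (9) is unchanged, because the $x$-component of a gradient is unaffected when its other components vanish.

Let $\psi_l$ be the convolution of $\Psi$ with a nonnegative smooth mollifier supported in a ball of radius $1/l$. If $\psi_l(\xi)\le2$, then $\Psi\le2$ at some point within $1/l$ of $\xi$. By (8) and the sentence following it, there is $c'$ such that, for all $l\ge1/\varepsilon$,

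$$x\in\Omega,\quad\psi_l(\xi)\le2\quad\Longrightarrow\quad\operatorname{dist}(x,X)\le4\varepsilon,\quad\|w\|\le c'. \tag{11}$$

For all large $l$ and all $\xi$ with $x\in\Omega$, we also have

$$|\psi_l(\xi)-1|\le\frac1l,\quad\|\nabla_x\psi_l(\xi)\|>l\|\nabla_{(w,\theta)}\psi_l(\xi)\|\quad\Longrightarrow\quad(x,\nabla_x\psi_l(\xi))\in\mathcal O. \tag{12}$$

Indeed, suppose that there are counterexamples $\xi^l$ for infinitely many $l$. By (11) and periodicity, we may assume that they converge to a point $\xi$, and then $\Psi(\xi)=1$. Each $\nabla\psi_l(\xi^l)$ is an average of gradients of $\Psi$ near $\xi$. A subsequence therefore converges to an element of $\partial\Psi(\xi)$, which must have the form $(v,0,0,0)$. Since $\mathcal O$ is open, $(x,v)\notin\mathcal O$, contrary to (9).

Fix $l\ge1/\varepsilon$ such that (12) holds and, using (7), $\psi_l(x,0,\theta)<1/2$ for all $x\in X\cap\Omega$ and all $\theta$.

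*Step 5: scaling.* Let $S:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1-1/l]$ and to $1$ on $[1+1/l,\infty)$. Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, supported in $\Omega$, and equal to $1$ on $B(0,1/\varepsilon)$. Choose $M>\max\{l,c'\}/\varepsilon$ and put

$$\chi(x,w,\theta)=\zeta(x)\,S\big(\psi_l(x,Mw,M\theta)\big).$$

Item 1 follows from the choice of $l$, compactness, and periodicity. Item 2 follows from (11). Under the hypotheses of item 3, the derivative of $S$ is positive and $\|\nabla_x\psi_l\|>\varepsilon M\|\nabla_{(w,\theta)}\psi_l\|$ at $(x,Mw,M\theta)$, so (12) applies.

Finally, $\chi$ is periodic in $\theta$, vanishes for $x\notin\Omega$, and equals $\zeta(x)$ for $\|w\|\ge\varepsilon$. Hence each of its derivatives is bounded. ∎

We now combine infinitely many scales.

THEOREM 4.3. *Let $X$ be a neighborhood retract. There is a $C^\infty$ function $\Phi:\mathbb R^{3n+1}\to\mathbb R_+$, with zero set $X\times\{0\}\times\mathbb R$, that has the following property. If $\xi^k=(x^k,w^k,\theta_k)$ satisfies $x^k\to x^*$ and $\Phi(\xi^k)\to0$, then $x^*\in X$ and*

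$$\liminf_k\|\mu_k\nabla\Phi(\xi^k)-(v,0,0)\|\ge\operatorname{dist}(v,N_{\rm top}(x^*)) \tag{13}$$

*for every sequence $\mu_k\ge0$ and every $v\in\mathbb R^n$.*

*Proof.* Start with $\epsilon_1=1/5$. Given $\epsilon_j$, take $\chi_j$ and $\delta_j$ from Lemma 4.2 with $\varepsilon=\epsilon_j$, and put $\epsilon_{j+1}=\delta_j/6$. The intervals $[\delta_j,5\epsilon_j]$ are pairwise disjoint and shrink to zero. Choose $a_j>0$ such that $a_j\chi_j$ and its derivatives up to order $j$ are bounded by $2^{-j}$. Then

$$\Phi=\sum_{j\ge1}a_j\chi_j$$

is $C^\infty$. By items 1 and 2 of Lemma 4.2, it vanishes exactly where $\Delta=0$.

Let $\xi^k$ be as in the statement. For each fixed large $j$, eventually $\chi_j(\xi^k)<1$, and so $\Delta(\xi^k)<5\epsilon_j$. Thus $\Delta(\xi^k)\to0$ and $x^*\in X$.

To prove (13), it suffices to show that the $x$-component $\bar v$ of every accumulation point of $\mu_k\nabla\Phi(\xi^k)$ lies in $N_{\rm top}(x^*)$. Pass to a convergent subsequence. We may assume that $\bar v\ne0$.

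Choose $J$ with $1/\epsilon_J>\sup_k\|x^k\|$. For large $k$, the functions $\chi_1,\dots,\chi_J$ vanish near $\xi^k$. For $j>J$, the gradient $\nabla\chi_j(\xi^k)$ can be nonzero only if $\Delta(\xi^k)\in[\delta_j,5\epsilon_j]$. Therefore

$$\nabla\Phi(\xi^k)=a_{j_k}\nabla\chi_{j_k}(\xi^k)$$

for a single index $j_k$, and $j_k\to\infty$.

The vectors $\mu_k\nabla_{(w,\theta)}\Phi(\xi^k)$ are bounded, whereas $\mu_k\nabla_x\Phi(\xi^k)\to\bar v\ne0$. Hence item 3 of Lemma 4.2 applies for large $k$. Since $\Sigma$ is closed, passing to the limit gives $(x^*,\bar v/\|\bar v\|)\in\Sigma$. ∎

The optimal reformulation is

$$\text{(P*)}\qquad\min_{x,w,\theta}f(x)\quad\text{subject to}\quad\Phi(x,w,\theta)\le0,$$

with $s\equiv0$.

*Proof of Theorem 1.2.* Item 1 implies item 2 by Corollary 3.1. Item 2 implies item 3 because PAKKT points are AKKT. If item 3 holds, apply (13) to an AKKT sequence with $v=-\nabla f(x^*)$. This gives $-\nabla f(x^*)\in N_{\rm top}(x^*)$, which is item 1. ∎

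The function $\Phi$ has infeasible stationary points, so an arbitrary run of the method need not become feasible. A safeguard based on a known feasible point, used for example in [20], prevents this.

COROLLARY 4.4. *Let $X$ be a neighborhood retract, let $f$ be bounded below on $\mathbb R^n$, and let $\xi^0$ be feasible for* (P\*). *Apply the augmented Lagrangian method to* (P\*), *requiring, in addition to* (1), *that*

$$L_{\rho_k}(\xi^k,\bar\mu^k)\le L_{\rho_k}(\xi^0,\bar\mu^k).$$

*Such iterates exist whenever $\varepsilon_k>0$. Every accumulation point of $\{x^k\}$ is feasible and topologically stationary for* (P).

*Proof.* Existence follows from Ekeland's variational principle. If $\{\rho_k\}$ is bounded, the penalty update rule gives $\Phi(\xi^k)\to0$. Otherwise the same conclusion follows from

$$\frac{\rho_k}2\Phi(\xi^k)^2\le f(x^0)-\inf f.$$

Now apply Theorem 4.3 along a subsequence on which $x^k$ converges, with $\mu_k=\bar\mu^k+\rho_k\Phi(\xi^k)$. ∎

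The two main estimates also agree quantitatively.

COROLLARY 4.5. *If $X$ is a neighborhood retract, then for every $x^*\in X$,*

$$|df|(x^*)=\operatorname{dist}(-\nabla f(x^*),N_{\rm top}(x^*)).$$

*Proof.* One inequality is in Lemma 2.2. For the other, apply Theorem 2.5 to $P_k=k\Phi$, and use (13) on the resulting sequence. ∎

Finally, topological regularity is the weakest CQ for this whole class of methods and reformulations.

THEOREM 4.6. *Let $X$ be a neighborhood retract and $x^*\in X$. The following are equivalent.*

1. *The constraints of* (P) *are topologically regular at $x^*$.*
2. *There is a continuous reformulation of the constraints such that, for every $C^1$ objective, $x^*$ is KKT for* (P) *whenever some AKKT point of the reformulation projects to $x^*$.*
3. *There is a penalty sequence such that, for every $C^1$ objective, $x^*$ is KKT for* (P) *whenever $\nabla(f+P_k)(\xi^k)\to0$ for some $\xi^k\to(x^*,s(x^*))$.*

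*Proof.* Item 1 implies item 2 by Theorem 1.2. Item 2 implies item 3 by taking the quadratic penalty functions of the reformulation. If item 3 holds and $v\in N_{\rm top}(x^*)$, then Theorem 2.5 applied to $\ell_v$ gives $v\in K(x^*)$. This is item 1. ∎

## 5. Conclusions and future work.

When the feasible set is a neighborhood retract, the feasible limit points of first-order penalty methods are of two kinds. Those of zero weak slope persist under every continuous reformulation. All others are caused by the description of the set, and a single reformulation removes them for every objective. In this setting, the progression from quasi-normality through PAKKT-regularity to weaker CQs ends at topological regularity, strictly before Abadie's condition.

We do not know whether a semialgebraic set always admits an optimal semialgebraic reformulation, or how many additional variables are needed. It would also be useful to construct optimal reformulations explicitly for structured problems, such as linear MPCCs without MPCC-LICQ. The corresponding question for methods that use second-order information is left open.
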